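# How Much Can Features Learn Before Leave-one-out Fails?

Claude

*Autonomous unpublished manuscript*

## Abstract

The closed-form leave-one-out (LOO) error treats the kernel as fixed, but the kernel of a deep model is often learned from the same $n$ examples. We determine how much the features may learn before the formula stops predicting the test error. The results hold for every data distribution, and for a class of bounded losses that includes the clipped squared loss and multi-class margin losses.

For kernels bounded by one and ridge $\lambda\le1$, LOO remains accurate whenever $n\sqrt\lambda\to\infty$ and the features carry $o(n\sqrt\lambda)$ nats of information about the sample. This threshold is sharp up to a constant factor. With $O(1+n\sqrt\lambda)$ nats, a minimum-norm choice of features can push the LOO accuracy close to one while the test accuracy stays close to chance. If a ReLU neural tangent kernel with at least two hidden layers is placed on a learned unit-norm representation, no ridge is needed and $o(n/\sqrt{\log n})$ nats are safe.

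The guarantees are two-sided PAC-Bayes bounds in which LOO replaces the training error. Only the features are charged, even when the final fit interpolates noisy labels. We do not optimize the rate of convergence below the threshold.

## 1 Introduction

Models that interpolate noisy data are hard to certify. Their training error is uninformative, and bounds based on uniform convergence can be unavoidably loose (Nagarajan & Kolter, 2019). Bachmann, Hofmann & Lucchi (2022) proposed the leave-one-out error as an alternative. It has a closed form in the kernel regime, and their experiments show it following the test error through label noise, double descent and transfer learning.

They also point out what stands in the way of using it beyond that regime. Consistency results require a feature map that does not depend on the data, and a learned one could make LOO too optimistic. Their transfer experiments show no such effect, but there the features come from a different dataset. Once the features are tuned on the sample itself, the example that the formula leaves out has already shaped the kernel.

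For the training error, the cost of such dependence is well understood: $o(n)$ nats about the sample are harmless (McAllester, 1999; Russo & Zou, 2016; Xu & Raginsky, 2017). That theory rests on the independence of the $n$ summands. Each LOO summand depends on the entire sample, and for small ridge one example can move many of them.

In this work we find the corresponding threshold for LOO, for the bounded losses of Definition 3.2. Our contributions are as follows.

- For every bounded kernel and every distribution, we show that a constant gap between LOO and test error has probability $\exp(-\Omega(n\sqrt\lambda))$, where $\lambda\le1$ is the ridge relative to the kernel bound. No logarithm is lost and nothing is assumed about the labels.
- We deduce a two-sided generalization bound for arbitrary feature learning, and a margin-based certificate for multi-class accuracy.
- We show that the order $n\sqrt\lambda$ cannot be improved. The extremal example lies next to the double descent peak.
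- For the deep ReLU neural tangent kernel (NTK) on a learned representation, we obtain the order $n/\sqrt{\log n}$ without any ridge, independently of the dimension.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Related Work

The closed form for LOO is classical (Stone, 1974). Distribution-free guarantees usually come from stability (Devroye & Wagner, 1979). Uniform stability gives exponential tails (Bousquet & Elisseeff, 2002; Bousquet et al., 2020). In our normalization its parameter is at best of order $1/\lambda$, so those bounds are vacuous for $\lambda\le1$. Avelin & Viitasaari (2022) prove concentration under additional conditions on the distribution and the estimator. Patil et al. (2021), Wei et al. (2022) and Misiakiewicz & Saeed (2024) reach small ridge for LOO or generalized cross-validation. They treat a fixed kernel whose features satisfy random matrix or concentration assumptions.

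It is well documented that selecting features or hyperparameters on the full sample biases cross-validation (Ambroise & McLachlan, 2002; Cawley & Talbot, 2010). This can happen even when the selection ignores the labels (Moscovich & Rosset, 2022). Bounds for learned kernels, such as those of Srebro & Ben-David (2006), also charge for the norm of the predictor, which is large when noise is interpolated. We know of no earlier sharp threshold for LOO with learned features.

Our proofs borrow several ideas. Comparing forward and backward martingales follows the sampling lemma of Gärtner & Welzl (2001) and the work of Aden-Ali et al. (2023). Lemma B.4 adapts the factorization argument of Maurey (1974). We use the paving theorem of Marcus, Spielman & Srivastava (2015) as a black box. The roughness of the ReLU NTK is known from Bietti & Bach (2021) and Chen & Xu (2021). Eigenvalue bounds of order $\text{separation}/\sqrt{\log n}$ are also known for the ReLU derivative kernel; see Becchetti et al. (2026, Remark 4.7) and the reference there. Lemma B.8 is a version in which each point has its own separation.

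## 3 Setting and Background

Let $\mathcal S=(z_1,\dots,z_n)$ be i.i.d. from a distribution $\mathcal D$, with $n\ge2$. An example $z$ contains an input $x$, a label $y\in\mathbb R^k$, and possibly further data such as a clean label. All maps are measurable and all feature spaces are separable. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Kernel Learning

A **model** $\theta=(K,\lambda,f_0)$ consists of a kernel, a ridge $\lambda\ge0$ and an offset function. Its fit to $\mathcal S$ is
$$f_{\theta,\mathcal S}(x)=f_0(x)+\mathbf K_x^\top(\mathbf K+\lambda I)^{-1}\big(\mathbf Y-f_0(\mathbf X)\big).$$
The ridge is not multiplied by $n$. For $\lambda=0$ we take the limit $\lambda\downarrow0$, which is minimum-norm least squares. The offset may be zero. For a network linearized at a checkpoint, it is the output at that checkpoint.

### 3.2 Neural Networks and Associated Kernels

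Let $h$ be any map from inputs to the unit sphere of a Hilbert space. We think of it as a learned representation. Put $\kappa_0(s)=\frac12+\frac1\pi\arcsin s$ and $\kappa_1(s)=\int_{-1}^s\kappa_0$. The ReLU NTK on $h$ (Jacot et al., 2018) is defined by $\Sigma^{(1)}=\Theta^{(1)}=\langle h(x),h(x')\rangle$ and
$$\Sigma^{(l+1)}=\kappa_1(\Sigma^{(l)}),\qquad \Theta^{(l+1)}=\Theta^{(l)}\kappa_0(\Sigma^{(l)})+\Sigma^{(l+1)}.$$

**Definition 3.1.** A model **has budget** $B>0$ at sample size $n$ if one of the following holds.

- **(R)** $\sup_xK(x,x)\le\kappa$ and $B\le n\min\{1,\sqrt{\lambda/\kappa}\}$.
- **(N)** $K=\Theta^{(L)}$ for some $h$ and some $L\ge3$, and $B\le n/(C_L\sqrt{\log 2n})$. The ridge $\lambda\ge0$ is arbitrary.

Here $C_L\ge1$ is the constant of Lemma B.8, which depends only on the depth.

### 3.3 Leave-one-out Error

Holding $\theta$ fixed, the LOO residuals are
$$\Delta_i=y_i-f_{\theta,\mathcal S_{-i}}(x_i)=\frac{[(\mathbf K+\lambda I)^{-1}(\mathbf Y-f_0(\mathbf X))]_i}{[(\mathbf K+\lambda I)^{-1}]_{ii}},\tag{1}$$
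again with a limit at $\lambda=0$. We apply (1) even when $\theta$ was learned from all of $\mathcal S$. The features are never retrained.

**Definition 3.2.** Let $M\ge1$. A loss $\ell(z,r)\in[0,1]$, continuous in the residual $r$, is **$M$-admissible** if for all $r\neq r'$,
$$|\ell(z,r)-\ell(z,r')|\le M\frac{\|r-r'\|}{\max\{\|r\|,\|r'\|\}}.$$

The clipped squared loss $\min\{1,\|r\|^2/\tau^2\}$ is 2-admissible for every $\tau>0$. Indeed, if $\|r'\|\le\|r\|$, the difference is at most $1-\|r'\|^2/\|r\|^2$. We write
$$L_{\rm LOO}(\theta)=\frac1n\sum_{i=1}^n\ell(z_i,\Delta_i),\qquad L_{\rm test}(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell\big(z,y-f_{\theta,\mathcal S}(x)\big),$$
and $\operatorname{gap}(\theta)=|L_{\rm LOO}(\theta)-L_{\rm test}(\theta)|$. The target $L_{\rm test}$ is the error of the predictor actually fitted, so it depends on $\mathcal S$.

## 4 Leave-One-Out with Learned Features

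### 4.1 The Information Budget

We begin with the probability that LOO fails for a single model.

**Theorem 4.1.** *Let $\theta$ be a fixed model with budget $B$, and let $\ell$ be $M$-admissible. For every $\mathcal D$ and every $\delta\in(0,1]$,*
$$\mathbb P\big(\operatorname{gap}(\theta)>M\delta\big)\le C\exp(-c\,\delta^{14}B).$$

This probability is small enough to allow a choice among exponentially many models, which gives our main result.

**Theorem 4.2.** *Consider any family of models with budget $B$, any $M$-admissible loss and any $\mathcal D$.*

*(i) Fix a prior $\pi$ on the family and $\beta\in(0,1)$. With probability at least $1-\beta$, every distribution $Q$ on the family satisfies*
$$\mathbb E_{\theta\sim Q}\operatorname{gap}(\theta)\le CM\left(\frac{\mathrm{KL}(Q\|\pi)+\log(2/\beta)}{B}\right)^{1/14}.$$

*(ii) If an algorithm chooses $\hat\theta$ from the family using $\mathcal S$, and $I(\hat\theta;\mathcal S)$ denotes mutual information, then*
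$$\mathbb E\operatorname{gap}(\hat\theta)\le CM\left(\frac{I(\hat\theta;\mathcal S)+1}{B}\right)^{1/14}.$$

**Remark.** Only the choice of $\theta$ is charged. The kernel fit may memorize every label, and its norm does not enter the bound.

**Intuition.** Regard $\mathbf K+\lambda I$ as the covariance of a Gaussian vector. Take $m\ll B$ examples, half from the training set and half fresh, and condition on the other training examples. LOO can only fail if the losses reveal which half is which.

We first show that, for most of these examples, the conditional variance $v$ hardly changes when the others are revealed. Take $\kappa=1$. For small $v$ this follows from the ridge, provided $m\ll n\lambda/v$. For large $v$ it follows from uniform convergence, provided $m\ll nv$. The two conditions meet at $v=\sqrt\lambda$, which gives the budget $n\sqrt\lambda$.

We then cut the examples into a bounded number of blocks with nearly diagonal covariance. Even within a block the fit need not be stable, because a large residual can overwhelm a small one. However, small residuals have little relative effect on large ones. Revealing the examples in decreasing order of residual therefore makes the gap approximately a martingale.

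### 4.2 Accuracy and Random Labels

Let the labels be one-hot, and let $j^\circ(z)$ be the class against which we evaluate. It may be the training label, or a clean label as in the random label experiment of Bachmann et al. (2022). For a prediction $f=y-r$, define the normalized margin
$$\mu(z,r)=\frac{f_{j^\circ}-\max_{j\ne j^\circ}f_j}{1+\|r\|}.$$
Let $A^\gamma_{\rm LOO}$ be the fraction of examples with $\mu(z_i,\Delta_i)>\gamma$. It can be computed from (1), and for $\gamma=0$ it is the LOO accuracy up to ties. Let $A_{\rm test}$ be the test accuracy.

**Corollary 4.3.** *In the setting of Theorem 4.2(i), fix $\gamma\in(0,1]$. With probability at least $1-\beta$, every $Q$ satisfies*
$$\mathbb E_QA^{\gamma}_{\rm LOO}-\varepsilon_Q\le\mathbb E_QA_{\rm test}\le\mathbb E_QA^{-\gamma}_{\rm LOO}+\varepsilon_Q,\qquad \varepsilon_Q=\frac C\gamma\left(\frac{\mathrm{KL}(Q\|\pi)+\log(2/\beta)}B\right)^{1/14}.$$

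The bound does not depend on the number of classes. Apart from $\varepsilon_Q$, the width of the interval is the observed fraction of small LOO margins.

### 4.3 Double Descent

The budget $n\sqrt\lambda$ is the largest possible. The following example uses labels in $\{\pm1\}$ and predicts with the sign.

**Theorem 4.4.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that the following holds for all $n\ge C_\varepsilon$ and $\lambda\in[0,1]$. There are a distribution, a fixed offset, at most $\exp(C_\varepsilon(1+n\sqrt\lambda))$ kernels bounded by one, and a rule that selects one of them from the sample. With probability at least $1-\varepsilon$, the selected model with ridge $\lambda$ satisfies*
$$L_{\rm LOO}\le\varepsilon,\qquad L_{\rm test}\ge1-\varepsilon$$
*for the loss $\min\{1,r^2\}$. Its LOO accuracy is then at least $1-\varepsilon$, and its test accuracy is at most $\frac12+\varepsilon$.*

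The rule is a natural one. Among groups of Gaussian features of width about $n+n\sqrt\lambda$, it picks the group that interpolates the targets with the least norm. Reducing the squared norm by a factor $D$ reduces the variance of the test predictions by $D$. It reduces the squared LOO residuals by $D^2$.

**Remark.** At $\lambda=0$, a constant number of candidates near the interpolation threshold already defeats LOO. The ridgeless guarantee in case (N) therefore has to use the structure of the NTK.

That guarantee is optimal up to the factor $\sqrt{\log n}$. Take inputs uniform on $Dn$ cells, with independent random binary labels. Let $h$ send each cell to one of two orthogonal unit vectors, according to the first training label seen in that cell. There are $2^{Dn}$ such maps. The expected fraction of examples that share a cell is at most $1/D$, and the ridgeless fit averages the labels at each of the two vectors. For large $D$ the LOO accuracy is thus close to one, while the test accuracy is $\frac12$.

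### 4.4 Transfer Learning

The information can be bounded directly for two common forms of fine-tuning on the downstream sample.

**Corollary 4.5.** *Suppose each parameter vector $w$ defines a model with budget $B$, and $\ell$ is $M$-admissible. Suppose all pretraining is independent of $\mathcal S$.*

*(i) If $p$ parameters of $b$ bits each are tuned on $\mathcal S$ by any method, then with probability at least $1-\beta$,*
$$\operatorname{gap}\le CM\left(\frac{pb+\log(2/\beta)}B\right)^{1/14}.$$

*(ii) Suppose any number of parameters are trained for $T$ steps by*
$$w_{t+1}=w_t-\frac\eta n\sum_{i=1}^ng(w_t,z_i)+\sigma\xi_t,$$
*where $\|g\|\le G$ and the $\xi_t$ are independent standard Gaussian vectors. Then*
$$\mathbb E\operatorname{gap}\le CM\left(\frac1B+\frac{T\eta^2G^2}{\sigma^2nB}\right)^{1/14}.$$

Part (i) applies even if the parameters are chosen to minimize the LOO error itself. Neither part requires convexity, or a kernel that stays close to its initial value.

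## 5 Conclusion

The closed-form LOO error remains valid when features are learned on the same sample, as long as the information they carry is small compared with $n\sqrt\lambda$. For bounded kernels, $\lambda\le1$ and admissible losses, this order is exact. For the ridgeless deep ReLU NTK the threshold lies between the orders $n/\sqrt{\log n}$ and $n$.

Three limits remain. The exponent $1/14$ and the constants come from the proof, and we do not expect the bounds to be numerically useful as stated. The unclipped squared loss is not covered, and accuracy is certified only up to the fraction of small margins. Finally, training that stores order $n$ nats in the features exceeds the budget, and Section 4.3 shows that no general guarantee is possible there.

## A Omitted Proofs

For a positive definite matrix $\Gamma$ and an index set $J$, let $\Gamma_J$ be the principal submatrix and put
$$\Gamma/J=\Gamma-\Gamma_{\cdot J}\Gamma_J^{-1}\Gamma_{J\cdot}.$$
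This is the covariance of a Gaussian vector conditioned on its coordinates in $J$. It decreases in the semidefinite order as $J$ grows. Block inversion gives
$$(\Gamma_{J^c})^{-1}=(\Gamma^{-1}/J)_{J^c}.\tag{2}$$
Given labels $y_i\in\mathbb R^k$ and an index set $A$, define
$$r_i(A)=y_i-\Gamma_{i,A\setminus i}\,\Gamma_{A\setminus i}^{-1}\,y_{A\setminus i}.$$
This is a LOO residual if $i\in A$ and a test residual otherwise.

Conditioning can be done in stages. For $J\subset A$ and $i\notin J$, the residual $r_i(A)$ equals the residual for the set $A\setminus J$, computed from the covariance $(\Gamma/J)_{J^c}$ and the labels $r(J)$.

### A.1 Proof of Theorem 4.1

We first make some reductions. Dividing $\ell$ by $M$ and subtracting $f_0$ from the labels, we may take $M=1$ and $f_0=0$. In case (R), dividing $K$ and $\lambda$ by $\max\{\kappa,\lambda\}$ gives $K(x,x)\le1$, $\lambda\le1$ and $B\le n\sqrt\lambda$. In case (N), it suffices to treat $\lambda>0$. The bound is uniform in $\lambda$, so it passes to $\lambda=0$ by continuity of $\ell$, bounded convergence and Fatou's lemma.

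After rescaling $\delta$, it suffices to bound $\mathbb P(\operatorname{gap}>C\delta)$ for $\delta$ below a small absolute constant. We may assume $\delta^{14}B\ge1$, since otherwise the claim is trivial.

Let $m$ be the largest even integer not exceeding $\delta^3B$. Put $t=n-3m/2$ and draw $N=t+3m\le2n$ independent examples. Let $H=\mathbf K+\lambda I$ on these examples, and set
$$T=[t+m],\qquad U=[t+2m]\setminus T,\qquad \Gamma=(H/T)_U.$$
Let $A$ be an independent uniform subset of $U$ of size $m/2$. Then $T\cup A$ indexes an i.i.d. sample of size $n$, which we take as $\mathcal S$. The set $U\setminus A$ indexes an independent test sample.

For $i\in U$, let $g_i$ be the loss at $z_i$ of the fit to $T\cup(A\setminus i)$. By exchangeability and Hoeffding's inequality for sampling without replacement, the mean of $g_i$ over $A$ is within $\delta$ of $L_{\rm LOO}$. By the ordinary Hoeffding inequality, the mean over $U\setminus A$ is within $\delta$ of $L_{\rm test}$. These two statements fail with total probability at most $4e^{-\delta^2m}$.

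By Lemma B.3, except with probability $5e^{-\delta^2m}$, all but $C\delta m$ indices satisfy $\Gamma_{ii}(\Gamma^{-1})_{ii}\le1+\delta$. Fix such examples. Conditioning in stages shows that $g_i=\ell(z_i,r_i(A))$, where the covariance is $\Gamma$ and the labels are the residuals of the fit to $T$.

Lemma B.7 now applies with $C\delta$ in place of $\delta$. It concerns a uniform subset of $U$, which has size $m/2$ with probability at least $1/(m+1)$. Hence
$$\mathbb P(\operatorname{gap}>C\delta)\le C(m+1)\delta^{-8}e^{-c\delta^{10}m}.$$
Put $u=\delta^{10}m$, so that $u\ge\delta^{13}B/2\ge1/(2\delta)$. The prefactor is at most $Cu^{19}$. The right side is therefore at most $Ce^{-cu}\le Ce^{-c\delta^{14}B}$. ∎

### A.2 Proof of Theorem 4.2 and Its Corollaries

Let $W=\frac c2B(\operatorname{gap}(\theta)/M)^{14}$, with $c$ from Theorem 4.1. For each fixed $\theta$ we have $\mathbb P(W>u)\le Ce^{-2u}$, so $\mathbb Ee^W\le C$. By Markov's inequality, $\mathbb E_\pi e^W\le C/\beta$ with probability at least $1-\beta$. The Donsker–Varadhan inequality then gives
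$$\mathbb E_QW\le\mathrm{KL}(Q\|\pi)+\log(C/\beta)$$
for all $Q$, and Jensen's inequality gives (i). For (ii), apply the Donsker–Varadhan inequality to the joint law of $(\hat\theta,\mathcal S)$ and the product of its marginals.

*Corollary 4.3.* The numerator of $\mu$ is 2-Lipschitz in $r$ and is at most $2(1+\|r\|)$ in absolute value. For $\|r\|\ge\|r'\|$ this gives
$$|\mu(z,r)-\mu(z,r')|\le\frac{4\|r-r'\|}{1+\|r\|}.$$
Let $\ell_+$ and $\ell_-$ be $\mu/\gamma$ and $1+\mu/\gamma$, clipped to $[0,1]$. Both are $(4/\gamma)$-admissible, and
$$\mathbf 1_{\{\mu>\gamma\}}\le\ell_+\le\mathbf 1_{\{\text{correct}\}}\le\ell_-\le\mathbf 1_{\{\mu>-\gamma\}}.$$
Apply (i) to both losses.

*Corollary 4.5.* For part (i), use the uniform prior on the $2^{pb}$ parameter values. For part (ii) we use a standard estimate (cf. Raginsky et al., 2016). Independence of the examples gives
$$I(w_T;\mathcal S)\le\sum_iI(w_T;z_i\mid\mathcal S_{-i}).$$
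The $i$-th term is at most the expected relative entropy between the trajectory and the one with the $i$-th summand deleted from every update. By the chain rule, this is at most $T\eta^2G^2/(2\sigma^2n^2)$. Now apply Theorem 4.2(ii). ∎

### A.3 Proof of Theorem 4.4

**Construction.** Put $q=\max\{1,\lceil n\sqrt\lambda\rceil\}$ and $d=n+q\le2n$. Let $D$ be a large constant depending on $\varepsilon$. Set $J=\lceil e^{Dq}\rceil$ and $\tau^2=D^{-3/2}n/q$.

The input is $x=(y,\xi,g^1,\dots,g^J)$, with independent components. Here $y$ and $\xi$ are uniform signs, and each $g^j$ is standard Gaussian in $\mathbb R^d$. The label is $y$ and the offset is $f_0(x)=y-\xi/\tau$, so the kernel is fitted to the targets $\xi/\tau$. The $j$-th feature map is
$$\phi_j(x)=\frac{g^j}{2\sqrt d}\,\mathbf 1_{\{\|g^j\|\le2\sqrt d\}}.$$
Let $W_j$ be the Gram matrix of the raw vectors $g^j$ on the sample, and let $\boldsymbol\xi\in\{\pm1\}^n$ collect the signs $\xi_i$. We select the index $j$ that minimizes $\boldsymbol\xi^\top W_j^{-1}\boldsymbol\xi$, and call its Gram matrix $W_*$.

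**Law of the selected matrix.** Condition on $\boldsymbol\xi$, and write a Wishart matrix $W$ in blocks along $e=\boldsymbol\xi/\sqrt n$ and $e^\perp$. Then
$$W^{-1}=\frac{uu^\top}s+R,\qquad u=(1,-W_{22}^{-1}W_{21}),\qquad R=0\oplus W_{22}^{-1},$$
where $s=W_{11}-W_{12}W_{22}^{-1}W_{21}$. The variable $s$ has law $\chi^2_{q+1}$ and is independent of $(W_{21},W_{22})$. In the original coordinates, each $R_{ii}$ has the law of $(1-1/n)/\chi^2_{q+2}$ (Muirhead, 1982, §3.2).

Since $\boldsymbol\xi^\top W^{-1}\boldsymbol\xi=n/s$, the selection replaces $s$ by the maximum $s_*$ of $J$ independent copies. It does not change the law of $(W_{21},W_{22})$. Drawing a fresh $s$, we can write
$$W_*=W+(s_*-s)ee^\top,$$
where $W$ is an ordinary Wishart matrix with the same $u$ and $R$ as $W_*$.

Rudelson & Vershynin (2009) prove that
$$\mathbb P\Big(\lambda_{\min}(W)^{1/2}\le\alpha(\sqrt d-\sqrt{n-1})\Big)\le(C\alpha)^{q+1}+e^{-cd}.$$
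Combine this with Markov's inequality and the $\chi^2$ tail bound. There is $a\ge1$, depending only on $\varepsilon$, such that for large $n$ the following hold with probability at least $1-\varepsilon/2$:

- $\|W^{-1}\|\le an/q^2$, $\;s\le aq$ and $\max_iW_{ii}\le3d$;
- $R_{ii}\ge1/(aq)$ for all $i$ in a set $O$ of size at least $(1-\varepsilon/2)n$.

In particular, $\|u\|^2\le s\|W^{-1}\|\le a^2n/q$. We also have
$$e^{-x/2}\le\mathbb P(\chi^2_{q+1}\ge x)\le2^qe^{-x/4}.$$
So for large $D\ge a$, the event $Dq\le s_*\le12Dq$ has probability at least $1-\varepsilon/2$. We work on both events.

**Residuals.** We have $(W_*)_{ii}\le3d+12D\le4d$ for large $n$, so no selected training feature is truncated. The fit is ridge regression on $W_*$ with ridge $\lambda'=4d\lambda\le8q^2/n$. Since $W_*\succeq W$, we have $\lambda'\|W_*^{-1}\|\le8a$. Thus $G=(W_*+\lambda'I)^{-1}$ satisfies
$$G\succeq\frac{W_*^{-1}}{9a}\succeq\frac R{9a},\qquad \|G\boldsymbol\xi\|\le\|W_*^{-1}\boldsymbol\xi\|=\frac{\sqrt n\,\|u\|}{s_*}.$$
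By (1),
$$\frac1n\sum_{i\in O}\Delta_i^2\le\frac{(9a^2q)^2}{\tau^2}\cdot\frac{a^2n/q}{D^2q^2}=81a^6D^{-1/2}.$$
Hence $L_{\rm LOO}\le\varepsilon$ for large $D$. A LOO misclassification requires $|\Delta_i|\ge1$, so the LOO accuracy is at least $1-\varepsilon$.

Apart from a truncation event of probability $e^{-cd}$, the test residual is $r=(\xi-\langle g,w\rangle)/\tau$. Here $g$ is a fresh standard Gaussian vector and
$$\|w\|^2=\boldsymbol\xi^\top GW_*G\boldsymbol\xi\ge\frac n{81a^2s_*}\ge\frac{n}{972a^2Dq}.$$
Therefore
$$\mathbb P(|r|\le1)\le\tau/\|w\|+e^{-cd}\le32aD^{-1/4}+e^{-cd}\le\varepsilon$$
for large $D$ and $n$. This gives $L_{\rm test}\ge1-\varepsilon$. Finally, $r$ is symmetric and independent of $y$, and the prediction is wrong when $yr>1$. This has probability at least $(1-\varepsilon)/2$. ∎

## B Additional Lemmas

**Lemma B.1.** *Let $X\succeq0$ have finite rank, and write $X=\sum_jw_jw_j^\top$ with orthogonal $w_j$. Put $w=\sum_j\sigma_jw_j$, with independent uniform signs $\sigma_j$. Then $\|w\|^2=\operatorname{tr}X$. For every vector $\psi$, we have $\mathbb E\langle w,\psi\rangle^2=\psi^\top X\psi$ and*
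$$\mathbf 1_{\{\psi^\top X\psi\ge1\}}\le20\,\mathbb E\min\{1,|\langle w,\psi\rangle|\}.$$

*Proof.* The two identities are immediate. The fourth moment of $\langle w,\psi\rangle$ is at most three times its squared variance. By Paley–Zygmund, $\langle w,\psi\rangle^2\ge\frac12\psi^\top X\psi$ with probability at least $1/12$. ∎

**Lemma B.2.** *Let $X_s\in\{0,1\}$ be a finite adapted sequence with conditional means $p_s$. Each of the inequalities*
$$\sum p_s\le2\sum X_s+2b,\qquad\sum X_s\le2\sum p_s+b$$
*fails with probability at most $e^{-b}$.*

*Proof.* Both $\exp\sum((1-e^{-1})p_s-X_s)$ and $\exp\sum(X_s-(e-1)p_s)$ are supermartingales. Apply Markov's inequality. ∎

**Lemma B.3.** *In the setting of Appendix A.1, with probability at least $1-5e^{-\delta^2m}$, all but $C\delta m$ indices $i\in U$ satisfy $\Gamma_{ii}(\Gamma^{-1})_{ii}\le1+\delta$.*

*Proof.* Write $v(i\mid J)=(H/J)_{ii}$, $G=H^{-1}$ and $v_i=v(i\mid[N]\setminus i)=1/G_{ii}$. The desired inequality is
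$$v(i\mid T)\le(1+\delta)\,v(i\mid(T\cup U)\setminus i).\tag{3}$$
In case (R), call $i$ *low* if $v_i\le\sqrt\lambda$, and put $\Lambda=\lambda^{-1/2}$. In case (N), call every index low, and put $\Lambda=C_L\sqrt{\log2n}$. Then the matrix $(\sqrt{v_iv_j}\,G_{ij})$, restricted to low indices, has norm at most $\Lambda$. This follows from $G\preceq I/\lambda$ in case (R), and from Lemma B.8 in case (N). In both cases $\Lambda m\le\delta^3n$ and $t\ge n/2$. We use Lemma B.2 four times, with $b=\delta m$.

*Low indices.* Let $N_1$ count the low $i\in U$ with $v(i\mid T)>(1+\delta)v_i$. Every other low index of $U$ satisfies (3). For $t<s\le t+m$, define
$$X_s=\mathbf 1\{s\text{ is low and }v(s\mid[s-1])>(1+\delta)v_s\}.$$
Condition on the unordered collection of all $N$ examples. Reveal them in increasing order of index. Then $z_s$ is uniform among at most $3m$ remaining examples. Each example counted by $N_1$ would give $X_s=1$, because $[s-1]\subset T$. The conditional mean of $X_s$ is thus at least $N_1/(3m)$, and Lemma B.2 gives
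$$N_1/3\le2\sum X_s+2b.$$

Now reveal the examples in decreasing order of index, so that $z_s$ is uniform among the first $s$. Put $\Pi=G-G/([N]\setminus[s])$. Then $0\preceq\Pi\preceq G$ and $\operatorname{rank}\Pi\le3m$, so
$$\sum_{i\text{ low}}v_i\Pi_{ii}\le3m\Lambda.$$
By (2), $1/v(i\mid[s]\setminus i)=1/v_i-\Pi_{ii}$ for $i\le s$. Hence $v(i\mid[s]\setminus i)>(1+\delta)v_i$ forces $v_i\Pi_{ii}>\delta/2$. The conditional mean of $X_s$ in this filtration is at most $6m\Lambda/(\delta t)\le12\delta^2$. Lemma B.2 gives $\sum X_s\le C\delta m$, and so $N_1\le C\delta m$.

*Other indices.* These occur only in case (R). Put $\gamma=\delta\sqrt\lambda$, and let $N_2$ count the $i\in U$ with
$$v(i\mid[t])-v(i\mid(T\cup U)\setminus i)>\gamma.$$
An index of $U$ that is neither low nor counted by $N_2$ satisfies (3), since $v(i\mid(T\cup U)\setminus i)\ge v_i>\sqrt\lambda$. For $t+2m<s\le N$, define
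$$Y_s=\mathbf 1\{v(s\mid[t])-v(s\mid[s-1])>\gamma\}.$$
Condition on the first $t$ examples and on the unordered collection of the rest. Reveal the rest in decreasing order of index. Each example counted by $N_2$ would give $Y_s=1$, because $[s]\supset T\cup U$. The conditional mean of $Y_s$ is thus at least $N_2/(3m)$, and $N_2/3\le2\sum Y_s+2b$.

It remains to bound $\sum Y_s$, using the natural filtration of the i.i.d. sequence. Let $\phi$ be a feature map of $K$, write $\phi_i=\phi(x_i)$, and put
$$P_s=\Big(I+\lambda^{-1}\sum_{i\le s}\phi_i\phi_i^\top\Big)^{-1}.$$
Then $v(i\mid[s])=\lambda+\phi_i^\top P_s\phi_i$ for $i>s$. The conditional mean of $Y_s$ is therefore $\mathbb P_x(\phi(x)^\top X\phi(x)>1)$, where $X=(P_t-P_{s-1})/\gamma$. Since $0\preceq\gamma X\preceq P_t$ and $\operatorname{rank}X\le3m$,
$$\operatorname{tr}X+\lambda^{-1}\sum_{i\le t}\phi_i^\top X\phi_i=\operatorname{tr}(XP_t^{-1})\le\rho^2,\qquad\rho^2:=3m/\gamma\le6\delta^2t.\tag{4}$$
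We now apply symmetrization, contraction and the bounded differences inequality to the ball of radius $\rho$. With probability at least $1-e^{-2\delta^2t}$, every $w$ with $\|w\|\le\rho$ satisfies
$$\mathbb E_x\min\{1,|\langle w,\phi(x)\rangle|\}\le\frac1t\sum_{i\le t}|\langle w,\phi_i\rangle|+\frac{C\rho}{\sqrt t}+\delta.$$
Apply this to the random vector of Lemma B.1 and average over its signs. By (4), $\lambda\le1$ and Cauchy–Schwarz, the first term on the right averages to at most $\rho/\sqrt t$. All conditional means of the $Y_s$ are thus at most $C\delta$. Lemma B.2 gives $\sum Y_s\le C\delta m$, and so $N_2\le C\delta m$. ∎

**Lemma B.4.** *Let $\Gamma$ be an $m\times m$ positive definite matrix with unit diagonal, and let $\delta\in(0,1)$. Let $V$ contain each index independently with probability $1/4$. With probability at least $1-e^{-c\delta^2m}$, there is a set $O$ of at least $(1-\delta)m$ indices with $\|(\Gamma/V)_O\|\le C\delta^{-2}$.*

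*Proof.* Write $\Gamma$ as the Gram matrix of unit vectors $\psi_i\in\mathbb R^m$. Then $\Gamma/V$ is the Gram matrix of their projections $\bar\psi_i$ onto $E=\{\psi_j:j\in V\}^\perp$. Put $\rho=\alpha\delta\sqrt m$, with $\alpha$ a small absolute constant, and define
$$\Xi=\sup_{\|w\|\le\rho}\sum_i(1-4\cdot\mathbf 1_{\{i\in V\}})\min\{1,|\langle w,\psi_i\rangle|\}.$$
Symmetrization and contraction give $\mathbb E\Xi\le C\rho\sqrt m$. For small $\alpha$, the bounded differences inequality gives $\Xi\le\delta m/40$ with the stated probability.

For $w\in E$, the terms with $i\in V$ vanish. Lemma B.1 therefore shows that, for every $X\succeq0$ on $E$ with $\operatorname{tr}X\le\rho^2$, at most $\delta m/2$ indices have $\bar\psi_i^\top X\bar\psi_i\ge1$.

Let $\Omega=\{\omega\in[0,1]^m:\sum_i(1-\omega_i)\le\delta m/2\}$. Giving zero weight to those indices shows that
$$\max_X\min_{\omega\in\Omega}\sum_i\omega_i\bar\psi_i^\top X\bar\psi_i\le m.$$
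By the minimax theorem, some $\omega\in\Omega$ has $\|\sum_i\omega_i\bar\psi_i\bar\psi_i^\top\|\le m/\rho^2$. Take $O=\{i:\omega_i\ge1/2\}$. ∎

**Lemma B.5 (Marcus, Spielman & Srivastava, 2015).** *Let $\Gamma\succeq0$ have diagonal entries at most $1$ and norm at most $a$. For each positive integer $r$, its indices can be partitioned into at most $r$ blocks $F$ with $\|\Gamma_F\|\le(1+\sqrt{a/r})^2$.*

*Proof.* Their Corollary 1.5 states that vectors with $\sum u_iu_i^*=I$ and $\|u_i\|^2\le\alpha$ can be split into $r$ parts, each with $\|\sum u_iu_i^*\|\le(r^{-1/2}+\alpha^{1/2})^2$. Apply it with $\alpha=1/a$ to vectors with Gram matrix $\Gamma/a$. Add short vectors to complete the sum to the identity. ∎

In the next two lemmas, the labels are arbitrary and each $\ell_i$ is a 1-admissible function of the residual. The signs $\epsilon_i$ are independent and uniform, and $A=\{i:\epsilon_i=1\}$.

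**Lemma B.6.** *Let $\Gamma$ be a symmetric $p\times p$ matrix with $\|\Gamma-I\|\le\eta\le1/8$. For every $b>0$,*
$$\mathbb P\Big(\Big|\sum_i\epsilon_i\ell_i(r_i(A))\Big|>18\eta p+\sqrt{2pb}\Big)\le2e^{-b}.$$

*Proof.* For an index set $J$, let $\alpha(J)$ be $\Gamma_J^{-1}y_J$ padded with zeros. Put $e(J)=y-(\Gamma-I)\alpha(J)$. Norms of such arrays are Frobenius norms.

If $i\notin J$, then $e_i(J)=r_i(J)$. If $i\in J$, then $e_i(J)=(\Gamma_J^{-1})_{ii}\,r_i(J)$. Replacing $r_i(A)$ by $e_i(A)$ thus changes the sum by at most $2\eta p$.

For $J\subset J'$, the array $\Gamma_{J'}(\alpha(J')-\alpha(J))_{J'}$ equals $e(J)$ on $J'\setminus J$ and vanishes on $J$. Hence
$$\|e(J')-e(J)\|\le2\eta\,\|e(J)_{J'\setminus J}\|.\tag{5}$$

We reveal the signs in stages $s=s_0,s_0-1,\dots$, where $2^{s_0}>\max_i\|y_i\|$. Let $A_s$ be the part of $A$ revealed before stage $s$. At stage $s$ we reveal the signs in
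$$P_s=\{i\text{ not yet revealed}:\|e_i(A_s)\|\ge2^s\}.$$
Only finitely many $P_s$ are nonempty. Put $p_s=|P_s|$ and $x_s=2^{-s}\|e(A_s)_{P_s}\|$. Each $i\in P_s$ was passed over at stage $s+1$, so $\|e_i(A_{s+1})\|<2^{s+1}$. With (5), this gives
$$x_s\le2\sqrt{p_s}+4\eta x_{s+1},\qquad\text{and hence}\qquad\Big(\sum_sx_s^2\Big)^{1/2}\le4\sqrt p.$$

Let $A_{-\infty}$ be the part of $A$ revealed in any stage. An index that is never revealed has $e_i(A_{-\infty})=0$. By (5), $e(A)=e(A_{-\infty})$. Telescoping (5) over the stages gives
$$\|e(A)-e(A_s)\|\le2\eta\,2^s\sum_{j\ge0}2^{-j}x_{s-j}.$$
Since $\|e_i(A_s)\|\ge2^s$ on $P_s$, admissibility and Cauchy–Schwarz yield
$$\sum_s\sum_{i\in P_s}|\ell_i(e_i(A))-\ell_i(e_i(A_s))|\le2\eta\sum_{j\ge0}2^{-j}\sum_s\sqrt{p_s}\,x_{s-j}\le16\eta p.$$

Set $g_i=\ell_i(e_i(A_s))$ for $i\in P_s$. For indices that are never revealed, set $g_i=\ell_i(0)$, which equals $\ell_i(e_i(A))$, and reveal their signs last. Each $g_i\in[0,1]$ is determined before $\epsilon_i$ is revealed. Azuma's inequality applied to $\sum_i\epsilon_ig_i$ completes the proof. ∎

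**Lemma B.7.** *Let $0<\delta\le1/24$, and let $\Gamma$ be positive definite on a set $U$ of size $m$. Suppose $\Gamma_{ii}(\Gamma^{-1})_{ii}\le1+\delta$ for all but $\delta m$ indices. Then*
$$\mathbb P\Big(\Big|\sum_{i\in U}\epsilon_i\ell_i(r_i(A))\Big|>C\delta m\Big)\le C\delta^{-8}e^{-c\delta^{10}m}.$$

*Proof.* Admissibility is preserved when a residual is rescaled, so we may assume that $\Gamma$ has unit diagonal. Let $Z$ be a uniform subset of $U$, independent of the signs. By symmetry between $Z$ and its complement, it suffices to bound the sum over $U\setminus Z$.

Each of the sets $V_+=Z\cap A$ and $V_-=Z\setminus A$ contains every index independently with probability $1/4$. Apply Lemma B.4 to $\Gamma$ with $V_+$. Apply it also to $\Gamma^{-1}$, rescaled to unit diagonal, with $V_-$. Discard the indices excluded in either application, and those that violate the hypothesis. At most $3\delta m$ indices are lost.

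Apply Lemma B.5 to both resulting matrices, with $r=\lceil C\delta^{-4}\rceil$, and take the common refinement. This partitions the remaining indices of $U\setminus Z$ into at most $C\delta^{-8}$ blocks $F$ with
$$(\Gamma/V_+)_F\preceq(1+\delta)^2I,\qquad(\Gamma^{-1}/V_-)_F\preceq(1+\delta)^3I.$$
The partition depends only on $Z$ and the signs in $Z$.

Fix a block $F$, and condition on $Z$ and all signs outside $F$. The residuals in $F$ are then computed from fixed labels and the covariance $\Gamma'=(\Gamma/(A\setminus F))_F$. Since $V_+\subset A\setminus F\subset U\setminus(V_-\cup F)$, monotonicity and (2) give
$$\big[(\Gamma^{-1}/V_-)_F\big]^{-1}\preceq\Gamma'\preceq(\Gamma/V_+)_F.$$
Thus $\|\Gamma'-I\|\le3\delta$. Apply Lemma B.6 with $b=\delta^{10}m$, and take a union bound over the blocks. The total error is at most
$$3\delta m+54\delta m+\sum_F\sqrt{2|F|b}\le C\delta m,$$
by Cauchy–Schwarz. ∎

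**Lemma B.8.** *For each $L\ge3$ there is $C_L\ge1$ with the following property. For any representation, any $N\ge2$ inputs and any $\lambda>0$, the matrix $H=\Theta^{(L)}+\lambda I$ satisfies*
$$H\succeq\frac{\operatorname{diag}(v_i)}{C_L\sqrt{\log N}},\qquad v_i=1/(H^{-1})_{ii}.$$

*Proof.* Write $S=\Sigma^{(L-1)}$ as the Gram matrix of unit vectors $u_i$. Put $d_{ij}=\|u_i-u_j\|$ and $\rho_i=\min_{j\ne i}d_{ij}$.

*Upper bound on $v_i$.* We have $(1-s)/2\le1-\kappa_1(s)\le1-s$ and $1-\kappa_0(s)\le\sqrt{1-s}$. Induction over the layers gives $\Theta^{(L)}_{ii}=L$ and $L-\Theta^{(L)}_{ij}\le C_Ld_{ij}$. Predicting coordinate $i$ by its nearest neighbour shows that $v_i\le2C_L\rho_i+2\lambda$. It therefore suffices to prove
$$\Theta^{(L)}\succeq c\operatorname{diag}(\rho_i)/\sqrt{\log N}.\tag{6}$$

*A comparison kernel.* The functions $\kappa_0,\kappa_1$ have nonnegative Taylor coefficients, and $\kappa_1(0)=1/\pi$. Since $L\ge3$, we get $\Theta^{(L-1)}\succeq S\succeq\mathbf 1\mathbf 1^\top/\pi$. The Schur product theorem gives $\Theta^{(L)}\succeq\kappa_0(S)/\pi$, and $S^{\circ(j+1)}\succeq S^{\circ j}/\pi$ for entrywise powers. The odd Taylor coefficients of $\kappa_0$ are at least $cj^{-3/2}$. Hence
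$$\Theta^{(L)}\succeq c\sum_{j\ge0}(j+1)^{-3/2}S^{\circ j}.$$
For a standard Gaussian vector $g$, define
$$K^0_{ij}=\mathbb Ee^{-|\langle g,u_i-u_j\rangle|}=\frac2\pi\int_0^\infty e^{-\omega^2d_{ij}^2/2}\frac{d\omega}{1+\omega^2}.$$
Since $d_{ij}^2/2=1-S_{ij}$, we can expand $K^0$ in entrywise powers of $S$. The constant coefficient is at most one. The $j$-th is at most $\frac2\pi\int_0^\infty e^{-\omega^2}\omega^{2j-2}d\omega/j!\le Cj^{-3/2}$. Thus $\Theta^{(L)}\succeq cK^0$. Fix $\alpha\in\mathbb R^N$ and put $Q=\alpha^\top K^0\alpha$.

*A crude estimate.* Let $\omega\ge1$. Suppose $F\in\mathbb R^N$ satisfies $|F_j|\le a$ and $|F_j-F_l|\le a\omega d_{jl}$. We claim that
$$|\langle\alpha,F\rangle|\le2N^{3/2}a\sqrt{\omega Q}.\tag{7}$$
With probability at least $1/2$, all pairs satisfy $|\langle g,u_j-u_l\rangle|\ge d_{jl}/N^2$. On this event $F$ is a $b$-Lipschitz function of the projected points, with $b=a\omega N^2$. Extend it to $\mathbb R$ with the same constant. Clip the extension at $\pm(a-b\cdot\operatorname{dist})_+$, where $\operatorname{dist}$ is the distance to the projected points.

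The resulting function $\tilde F$ still interpolates $F$, and its support has measure at most $2Na/b$. Its squared norm in the reproducing kernel Hilbert space of $e^{-|t-t'|}$ is
$$\tfrac12\int(\tilde F^2+\tilde F'^2)\le2Nab.$$
On this event, Cauchy–Schwarz gives $\langle\alpha,F\rangle^2\le2Nab\sum_{j,l}\alpha_j\alpha_le^{-|\langle g,u_j-u_l\rangle|}$. Taking expectations proves (7).

*Separating the scales.* Put $\omega_i=10\sqrt{\log N}/\rho_i\in[1,\infty]$ and $J_\omega=\{i:\omega_i\le\omega\}$. For $i\in J_\omega$, define
$$F^{i,\omega}_j=e^{-\omega^2d_{ij}^2/2}\,\mathbf 1_{\{j\notin J_\omega\}}.$$
This vector satisfies the assumptions of (7) with $a=N^{-25}$. Its entries are at most $N^{-50}$. Between two indices outside $J_\omega$, use the bound $\omega e^{-\omega^2d^2/4}\le a\omega$ on the derivative of $e^{-\omega^2d^2/2}$ for $d\ge\rho_i$. If one of the two indices lies in $J_\omega$, their distance is at least $1/\omega$.

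In the matrix $(e^{-\omega^2d_{jl}^2/2})$, the block on $J_\omega$ is at least $I/2$ by diagonal dominance. The complementary block is positive semidefinite. Therefore
$$\sum_{j,l}\alpha_j\alpha_le^{-\omega^2d_{jl}^2/2}\ge\frac12\sum_{i\in J_\omega}\alpha_i^2-2\sum_{i\in J_\omega}|\alpha_i|\,|\langle\alpha,F^{i,\omega}\rangle|.$$
Integrate over $\omega$, using (7) and
$$\int_{\omega_i}^\infty\frac{d\omega}{1+\omega^2}\ge\frac1{2\omega_i},\qquad\int_{\omega_i}^\infty\frac{\sqrt\omega\,d\omega}{1+\omega^2}\le\frac2{\sqrt{\omega_i}}.$$
With $D=\sum_i\alpha_i^2/\omega_i$, we obtain
$$Q\ge\frac D{2\pi}-6N^{-23}\sqrt{QD}.$$
Hence $Q\ge D/7$, which proves (6). ∎
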